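# A critical moment for least mean square quantum smoothers: Irreducible finite-dimensional systems under homodyne detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohki's least mean square smoother of a quantum observable is square integrable, but it can exceed the norm of the observable. We determine which higher moments remain bounded on long records, for an irreducible $d$-level system with an invertible initial state and one perfectly detected homodyne channel. The symmetric and skew parts have a common critical exponent $p_*$: their $p$th moments are bounded in time for all observables if and only if $p<p_*$. We express $p_*$ through the roots of a Lie algebra generated by the model and a controllability condition. It equals $4$ generically, its least possible value is $2+1/(d-1)$, and its finite values over all dimensions are exactly the rational numbers greater than $2$.

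## I. INTRODUCTION

Smoothing estimates a past quantity from data recorded both before and after it. A classical smoother is a conditional expectation, so the estimate of a bounded quantity obeys the same bound. For open quantum systems, Ohki [1] replaced conditioning by least mean square approximation and obtained a smoother with a symmetric part and a skew part. Their sum is a weak value [2], [3], [4], computed from a filtered state and a backward effect [5]. It does not preserve positivity; see [6] for a review and [7] for recent conditions under which positivity fails.

How large can this estimate be? Least squares controls its second moment, and we know of no higher moment bound that is uniform in time. Distributions of weak values were studied by Botero [8, Sec. 6.5] and by Berry and Shukla [9], who found power-law tails caused by nearly orthogonal states. In those works the ensembles of states are postulated. For a smoother they are produced by the dynamics. Nearly orthogonal directions also arise for random matrix products, where general theorems give a negative moment of small unspecified order [10, Ch. 14] or a logarithmic moment [11].

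In this paper we find the exact moment threshold of the smoother, using three earlier ideas. The first is the martingale approach to purification and invariant measures of quantum trajectories [12], [13], [14]; purification itself is not assumed here. The second is the use of Lie brackets to locate quantum trajectories [15], [16]. The third is the theory of semigroups acting on flag manifolds [17], [18]. Within that theory San Martin related controllability to moment Lyapunov exponents [19]. Those measure the growth of a matrix product, whereas we need the overlap of its forward and backward limits.

Our contributions, all for irreducible finite-dimensional models with invertible initial state, are twofold. First, we prove a formula for the critical exponent and show that it is also the tail exponent of the stationary smoother (Theorem 10). Second, we determine its generic value and its range (Corollaries 11 and 12). In a fixed dimension only finitely many values occur, so the exponent can change only by jumps. For a resonantly driven two-level atom, it jumps from $\infty$ to $4$ when the Rabi frequency exceeds half the decay rate, except in one quadrature, where it equals $3$ (Corollary 13).

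Section II recalls the model and the smoother. Section III defines the exponent, and Section IV constructs the stationary forward and backward ensembles. The main result and its consequences are in Section V.

### Notation

The system space is $\mathbb C^d$ with $2\le d<\infty$. For a matrix $X$, $X^*$ is the adjoint and $\|X\|$ is the Hilbert–Schmidt norm. $\mathbf E$ is expectation for a standard Wiener process $y$. A function $\phi$ on positive semidefinite matrices is *homogeneous* if $\phi(cZ)=c\phi(Z)$ for $c>0$.

## II. MODEL AND LEAST MEAN SQUARE SMOOTHER

### A. Model

We use the model of [1]. Let $H=H^*$ and $L$ be $d\times d$ matrices, and put $\Gamma=-\mathrm iH-\frac12L^*L$. With $\mathsf a_t$ the annihilation process of the probe, the joint evolution is
$$dU_t=(\Gamma\,dt+L\,d\mathsf a_t^*-L^*d\mathsf a_t)U_t,\qquad U_0=1 .$$
The initial state is the product of a density matrix $\rho_S$ and the vacuum, and $\mathbb P$ is its expectation. Write $X_\tau=U_\tau^*XU_\tau$. Let $\mathcal Y_t$ be the commutative von Neumann algebra generated by the record $U_s^*(\mathsf a_s+\mathsf a_s^*)U_s$, $s\le t$.

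For $\tau\le t$, the symmetric and skew estimates of [1] are determined by
$$\mathbb P[ZX_\tau\pm X_\tau Z]=2\,\mathbb P[\mathbb Q_t^\pm(X_\tau)Z],\qquad Z\in\mathcal Y_t. \tag{1}$$
We allow them to be square integrable functions of the record, since bounded solutions need not exist.

Throughout, **$\rho_S$ is invertible** and the model is **irreducible**, meaning that $\Gamma$ and $L$ have no common invariant subspace other than $0$ and $\mathbb C^d$.

### B. Density operator description

Define the propagator
$$dV_{t,\tau}=(\Gamma\,dt+L\,dy_t)V_{t,\tau},\qquad V_{\tau,\tau}=1,\qquad V_t=V_{t,0}, \tag{2}$$
and set
$$\sigma=V_\tau\rho_SV_\tau^*,\qquad E=V_{t,\tau}^*V_{t,\tau},\qquad J_{\tau|t}=\frac{\sigma E}{\operatorname{Tr}\sigma E},\qquad J^\pm=\frac{J\pm J^*}{2}.$$
Under Wiener measure, $\sigma$ and $E$ are independent. The following representation is known [2], [3].

**Proposition 1.** *The record has density $\operatorname{Tr}\sigma E$ with respect to Wiener measure, and $\mathbb Q_t^\pm(X_\tau)=\operatorname{Tr}(J^\pm_{\tau|t}X)$.*

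*Proof.* Identify the Fock space with $L^2$ of Wiener measure, so that the vacuum is $1$ and $\mathsf a_t+\mathsf a_t^*$ is multiplication by $y_t$. On vectors depending only on $y$ up to time $\tau$, the operator $U_tU_\tau^*$ is multiplication by $V_{t,\tau}$ [20]. Thus $U_tX_\tau\psi=V_{t,\tau}XV_\tau\psi$ for $\psi\in\mathbb C^d$.

Every $Z\in\mathcal Y_t$ equals $U_t^*zU_t$ for a bounded function $z$ of the path up to $t$. Hence
$$\mathbb P[ZX_\tau]=\mathbf E[z\operatorname{Tr}(\sigma EX)],\qquad \mathbb P[X_\tau Z]=\mathbf E[z\operatorname{Tr}(E\sigma X)].$$
Taking $X=1$ gives the density, and (1) gives the estimates. ∎

The eigenvalues of $J$ are nonnegative with sum one, so $0\le\operatorname{Tr}J^2\le1$. Moreover,
$$\|J^\pm\|^2=\tfrac12\big(\|J\|^2\pm\operatorname{Tr}J^2\big),\qquad 
\|J\|^2=\frac{\operatorname{Tr}\sigma^2E^2}{(\operatorname{Tr}\sigma E)^2}\le\frac{\operatorname{Tr}\sigma\,\operatorname{Tr}E}{\operatorname{Tr}\sigma E}. \tag{3}$$
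It therefore suffices to study $\|J\|$. At fixed times all its moments are finite, because this is true of $V$ and $V^{-1}$. The question is whether they stay bounded.

**Lemma 2.** *Let $\Gamma,L$ be any irreducible pair of matrices and let $c\in\mathbb R$. Nonzero solutions $Z\ge0$ of $\Gamma^*Z+Z\Gamma+L^*ZL=cZ$ are invertible and proportional to one another.*

*Proof.* If $Zv=0$, the quadratic form of the equation at $v$ gives $ZLv=0$. Applying the equation to $v$ then gives $Z\Gamma v=0$. So $\ker Z$ is invariant, hence zero. For two solutions, a suitable difference $Z'-bZ$ is positive semidefinite and singular, hence zero. ∎

Applied to $(\Gamma^*,L^*)$, the lemma shows that the stationary state $\bar\rho$ of the master equation is unique and invertible.

## III. THE LIE ALGEBRA OF THE MODEL

### A. Definitions

The Stratonovich drift of (2) is $D=\Gamma-\frac12L^2$. Let $D_0$ and $L_0$ be the traceless parts of $D$ and $L$.

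**Definition 3.** Let $\mathfrak g$ be the *real* Lie algebra generated by $D_0$ and $L_0$, and let $G$ be the corresponding connected matrix group. The semigroup $\mathcal S\subset G$ consists of the finite products of matrices $\exp(t_j(D_0+u_jL_0))$ with $t_j\ge0$ and $u_j\in\mathbb R$. We call $\sum t_j$ the duration of such a product.

The matrix $V_t$ is a nonzero scalar multiple of the $G$-valued solution of $dg_t=(D_0dt+L_0\circ dy_t)g_t$, $g_0=1$. By the support theorem [21], the support of $g_t$ is the closure of the products of duration $t$.

The complex span of $\mathfrak g$ is an irreducible subalgebra of $\mathfrak{sl}_d(\mathbb C)$, hence semisimple. The radical of $\mathfrak g$ spans a solvable ideal in it, so $\mathfrak g$ is semisimple too. Thus $G$ is closed and has finite centre. By Mostow's theorem [22], some conjugate $T\mathfrak gT^{-1}$ is closed under adjoints.

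In Sections III and IV and in the proof of Theorem 10, we replace $\Gamma,L,D,V,G,\mathcal S,J$ by their conjugates under $T$. This changes $\|J\|$ by a bounded factor. Put $B=(TT^*)^{-1}$, $C=T\bar\rho T^*$ and $C_S=T\rho_ST^*$. The formulas for $J$ and for the density of the record, and the second relation in (3), now hold with
$$\sigma=V_\tau C_SV_\tau^*,\qquad E=V_{t,\tau}^*BV_{t,\tau}.$$
The positive definite matrices $B$ and $C$ satisfy
$$\Gamma^*B+B\Gamma+L^*BL=0,\qquad \Gamma C+C\Gamma^*+LCL^*=0,\qquad \operatorname{Tr}BC=1. \tag{4}$$

We use standard structure theory [23]. Take an Iwasawa decomposition $G=KAN$ with $K$ unitary and $A$ positive definite. Let $M$ be the centralizer of $A$ in $K$, and put $P=MAN$ and $\bar N=N^*$. The flag manifold $\mathcal F=G/P=K/M$ carries the $K$-invariant probability measure $dx$. For a linear form $\chi$ on the Lie algebra of $A$, write $a^\chi=e^{\chi(\log a)}$.

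Let $\Delta$ be the set of simple restricted roots, and let $\mathfrak g_\alpha$ denote a root space. Define $\omega_\alpha$ by requiring $2\langle\omega_\alpha,\beta\rangle/\langle\beta,\beta\rangle$ to be $1$ for $\beta=\alpha$ and $0$ for the other $\beta\in\Delta$. The highest restricted weight $\lambda$ of $\mathbb C^d$, and the half sum $\delta$ of the positive roots with multiplicities, have expansions
$$\lambda=\sum_{\alpha\in\Delta}\ell_\alpha\omega_\alpha,\qquad \delta=\sum_{\alpha\in\Delta}q_\alpha\omega_\alpha,\qquad q_\alpha=\dim_{\mathbb R}\mathfrak g_\alpha+2\dim_{\mathbb R}\mathfrak g_{2\alpha}.$$
Restriction to an $\mathfrak{sl}_2$-triple of $\alpha$ shows that $\ell_\alpha\in\{0,\dots,d-1\}$.

Let $\Pi$ be the orthogonal projection onto the $\lambda$-weight space, and let $r$ be its rank. For $x=kP$ with $k\in K$, put $\Pi_x=k\Pi k^*$.

On the dense open set $\bar NP$ define $F_\alpha(\bar nman)=a^{\omega_\alpha}$. A positive multiple of $\omega_\alpha$ is the highest weight of a representation of $G$ with a one-dimensional highest weight space [10, Ch. 6]. So a positive power of $F_\alpha$ is the squared modulus of a matrix coefficient. In particular $F_\alpha$ extends continuously to $G$, and this power is real analytic. Set
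$$F_\alpha(kP,k'P)=F_\alpha(k'^*k)\quad(k,k'\in K),\qquad F=\prod_{\alpha\in\Delta}F_\alpha^{\ell_\alpha}.$$
For $G=SL_d(\mathbb C)$, the $F_\alpha$ are the moduli of the leading principal minors.

**Definition 4.** A root $\alpha\in\Delta$ is *steerable* if for all $x,z\in\mathcal F$ there is $g\in\mathcal S$ with $F_\alpha(gx,z)=0$. With $\Theta$ the set of steerable roots, put
$$\boxed{\,p_*=2+\min\{\,q_\alpha/\ell_\alpha:\ \alpha\in\Theta,\ \ell_\alpha>0\,\}\,} \tag{5}$$
where the minimum of the empty set is $\infty$.

The set $\Theta$ is modelled on the flag type of a semigroup [18]. For the first root of $SL_d(\mathbb C)$, steerability says that any vector can be driven orthogonal to any other. If $G$ is compact, then $\mathcal F$ is a point, $\Pi=1$, $F=1$ and $p_*=\infty$.

### B. Basic properties

**Lemma 5.** *Let $g\in G$ and $x,z\in\mathcal F$.*

1. *$g\Pi_xg^*$ is a positive multiple of $\Pi_{gx}$.*
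2. *$\Pi_z\Pi_x\Pi_z=F(x,z)^2\Pi_z$, so $\operatorname{Tr}\Pi_x\Pi_z=rF(x,z)^2$.*
3. *$F_\alpha(gx,z)=0$ if and only if $F_\alpha(x,g^*z)=0$.*

*Proof.* Write $x=kP$ and $z=k'P$. We have $n\Pi=\Pi=\Pi\bar n$, $a\Pi=a^\lambda\Pi$ and $m\Pi=\Pi m$. The Iwasawa decomposition of $gk$ gives 1). If $k'^*k=\bar nman$, then $\Pi k'^*k\Pi=a^\lambda m\Pi$. This gives 2) on a dense set, hence everywhere. Both conditions in 3) are equivalent to $F_\alpha(k'^*gk)=0$. ∎

**Lemma 6.**

1. *If $b_\alpha<q_\alpha$ for every $\alpha\in\Delta$, then $\iint\prod_\alpha F_\alpha^{-b_\alpha}\,dx\,dz<\infty$.*
2. *Suppose $\ell_\alpha>0$ and an open set $\mathcal U\subset\mathcal F\times\mathcal F$ contains a zero of $F_\alpha$. There are $c_1,c_2,c_3>0$ such that, for all small $\epsilon>0$, the set $\mathcal U\cap\{c_1\epsilon\le F\le c_2\epsilon\}$ has measure at least $c_3\epsilon^{q_\alpha/\ell_\alpha}$.*

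*Proof.* The map $(k,w)\mapsto(kw,kP)$ from $K\times\mathcal F$ to $\mathcal F\times\mathcal F$ preserves measure, and $F_\alpha(kw,kP)=F_\alpha(w,P)$. So we may fix $z=P$ in both statements.

1) Let $a(\bar n)$ be the $A$-component of $\bar n$ in $KAN$. In the chart $\bar n\mapsto\bar nP$, the measure $dx$ is proportional to $a(\bar n)^{-2\delta}d\bar n$, and $F_\alpha(\bar nP,P)=a(\bar n)^{-\omega_\alpha}$. The integral is therefore proportional to
$$\int_{\bar N}a(\bar n)^{-\delta-\chi}\,d\bar n,\qquad \chi=\sum_\alpha(q_\alpha-b_\alpha)\omega_\alpha .$$
By the Gindikin–Karpelevich theorem [24, Ch. IV, §6], this converges when $\langle\chi,\alpha\rangle>0$ for all positive roots $\alpha$, as is the case here.

2) Let $s\in K$ represent the reflection in $\alpha$. The matrix coefficient defining $F_\alpha$ vanishes on a Bruhat cell $\bar NwP$ exactly when $w\omega_\alpha\ne\omega_\alpha$. This is equivalent to $w\ge s$ in the Bruhat order, and the union of these cells is the closure of $\bar NsP$ [25, §3]. Hence our open set meets $\bar NsP$.

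Put $N_\alpha=\exp(\mathfrak g_\alpha+\mathfrak g_{2\alpha})$ and $\bar N'=\bar N\cap s\bar Ns^{-1}$. The map $(\bar n,n)\mapsto\bar nnsP$ on $\bar N'\times N_\alpha$ is a chart of $\mathcal F$, in which the cell is $\{n=1\}$. On compact parts of this chart, $dx$ is comparable to $d\bar n\,dn$, and $F(\bar nnsP,P)$ is comparable to $F(ns)$.

Since $F$ is positive on a dense set, there is a compact set $Q\subset N_\alpha$ of positive measure on which $F(ns)>0$. For $u>0$, choose $a\in A$ with $s^{-1}as=a^{-1}$ and $a^\alpha=u$. Then
$$F(ana^{-1}s)=F(ansa)=a^{2\lambda}F(ns)=u^{\ell_\alpha}F(ns).$$
Conjugation by $a$ multiplies Haar measure on $N_\alpha$ by $u^{q_\alpha}$, and it contracts $Q$ to the identity as $u\to0$. Take $u=\epsilon^{1/\ell_\alpha}$. The product of a fixed small open subset of $\bar N'$ with $aQa^{-1}$ gives the required set. ∎

**Lemma 7.**

1. *The products of duration at most $1$ have nonempty interior in $G$, and $1\in\overline{\operatorname{int}\mathcal S}$.*
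2. *The compact $\mathcal S$-invariant set $\mathcal C=\bigcap_{x\in\mathcal F}\overline{\mathcal Sx}$ is nonempty, and $\operatorname{int}\mathcal C\subset\mathcal Sx$ for every $x$.*
3. *If $\mathcal S$ is dense in $G$, then $\mathcal S=G$ and $\Theta=\Delta$. This happens if some $D_0+u_0L_0$ generates a relatively compact one-parameter group.*

*Proof.* Statement 1) is Krener's accessibility theorem [26, Ch. 3].

A subsemigroup of $G$ with nonempty interior has a unique minimal closed invariant set in $\mathcal F$ [17], so $\mathcal C\ne\emptyset$. If $w\in\operatorname{int}\mathcal C$, the open set $(\operatorname{int}\mathcal S)^{-1}w$ meets $\mathcal C$ by 1). It therefore meets $\mathcal Sx$, which gives $w\in\mathcal Sx$.

If $\mathcal S$ is dense, it meets $g(\operatorname{int}\mathcal S)^{-1}$ for every $g$, so $\mathcal S=G$. Every $F_\alpha$ has a zero, so $\Theta=\Delta$. Finally, $\overline{\mathcal S}$ always contains $e^{\mathbb RL_0}$. Under the last hypothesis it also contains $e^{\mathbb R(D_0+u_0L_0)}$, and these two groups generate $G$. ∎

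## IV. STATIONARY FORWARD AND BACKWARD ENSEMBLES

### A. The forward ensemble

We cannot in general compute the stationary density of the filter. It will be enough to know that it is smooth and has no zero of finite order.

**Proposition 8.** *There is a smooth function $f\ge0$ on $\mathcal F$ with the following properties.*

1. *$\int\Pi_xf(x)\,dx=C$. For every homogeneous $\phi$ that is continuous, or Borel with values in $[0,\infty]$,*
$$\int\mathbf E[\phi(V_t\Pi_xV_t^*)]f(x)\,dx=\int\phi(\Pi_x)f(x)\,dx. \tag{6}$$
2. *The set $O=\{f>0\}$ satisfies $\mathcal SO\subset O\subset\mathcal Sx$ for every $x\in\mathcal F$.*
3. *All derivatives of $f$ vanish at each zero of $f$.*

*Proof.* Let $\xi_0,\xi_1$ be the vector fields induced on $\mathcal F$ by $D_0,L_0$. Put
$$\beta(x)=\operatorname{Tr}B\Pi_x>0,\qquad v(x)=\operatorname{Tr}[(BL+L^*B)\Pi_x]/\beta(x).$$
By (4) and Lemma 5, $\Lambda_t=\operatorname{Tr}(BV_t\Pi_xV_t^*)/\beta(x)$ satisfies $d\Lambda_t=\Lambda_tv(g_tx)\,dy_t$. Under the measure with density $\Lambda_t$, the process $g_tx$ is a Feller diffusion with generator
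$$\tfrac12\xi_1^2+\xi_0+v\xi_1 .$$
It preserves the compact set $\mathcal C$, so it has an invariant probability measure supported there. This measure is annihilated by the adjoint operator, which has the form
$$\tfrac12\xi_1^2-\xi_0+v_1\xi_1+v_2 \tag{7}$$
with smooth $v_1,v_2$. The fields $\xi_0,\xi_1$ and their iterated brackets span every tangent space, because $G$ is transitive on $\mathcal F$. By Hörmander's theorem [27], the measure has a smooth density, which we write as $\beta f$.

Homogeneity gives
$$\frac{\phi(V_t\Pi_xV_t^*)}{\beta(x)}=\Lambda_t\frac{\phi(\Pi_{g_tx})}{\beta(g_tx)},$$
so invariance is precisely (6). Taking $\phi$ linear shows that $\int\Pi_xf\,dx$ satisfies the conditions on $C$ in (4). It equals $C$ by Lemma 2. Also, $O\subset\operatorname{int}\mathcal C\subset\mathcal Sx$ by Lemma 7.

Let $\tilde x_t$ be the diffusion started at $x$ whose generator is (7) without the term $v_2$. Itô's formula gives
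$$(\beta f)(x)=\mathbf E\Big[e^{\int_0^tv_2(\tilde x_s)ds}(\beta f)(\tilde x_t)\Big].$$
If $f(x)=0$, then $f$ vanishes on the support of $\tilde x_t$ for every $t$. By Girsanov's theorem and the support theorem, it vanishes on $\mathcal S^{-1}x$. This proves $\mathcal SO\subset O$. It also proves 3), since $x$ lies in the closure of the open set $(\operatorname{int}\mathcal S)^{-1}x$. ∎

The next proof adapts the martingale argument of [12], [13].

**Proposition 9.** *For every continuous homogeneous $\phi$,*
$$\lim_{t\to\infty}\mathbf E[\phi(V_tCV_t^*)]=\int\phi(\Pi_x)f(x)\,dx .$$

*Proof.* Let $\mathbf E'$ be expectation under the consistent densities $\operatorname{Tr}(CV_t^*BV_t)$. Put
$$W_t=V_t/\operatorname{Tr}(CV_t^*BV_t)^{1/2}.$$
It lies in the compact closure $\mathcal W$ of $\{W\in\mathbb C\cdot G:\operatorname{Tr}(CW^*BW)=1\}$. By (4), $Z_t=W_t^*BW_t$ is a bounded martingale under $\mathbf E'$. Define the continuous function
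$$\eta(W)=\int_0^1\mathbf E\big\|W^*V_s^*BV_sW-\operatorname{Tr}(CW^*V_s^*BV_sW)\,W^*BW\big\|\,ds .$$
Conditioning at time $t$ and using martingale convergence, we get
$$\mathbf E'[\eta(W_t)]=\int_0^1\mathbf E'\|Z_{t+s}-Z_t\|\,ds\longrightarrow0. \tag{8}$$

Suppose $W\in\mathcal W$ and $\eta(W)=0$. By the support theorem and Lemma 7, the identity
$$W^*g^*BgW=\operatorname{Tr}(CW^*g^*BgW)\,W^*BW$$
holds on an open subset of $G$. By analyticity it holds on $G$.

Since $\int\Pi_xf\,dx$ is invertible, some $k\in K$ has $\Pi kW\ne0$. Put $g=ak$ and let $a^\alpha\to\infty$ for all $\alpha\in\Delta$, so that $a^{-\lambda}a\to\Pi$. In the limit, $(\Pi kW)^*B(\Pi kW)$ is a nonzero multiple of $W^*BW$. Hence $\operatorname{rank}W\le r$.

By the Cartan decomposition, $W=ck_1bk_2$, where $c\ne0$, $k_1,k_2\in K$, and $b$ is a limit of matrices $a^{-\lambda}a$ with $a$ in the closed positive chamber. Since $b\ge0$ and $b\Pi=\Pi$, the rank bound forces $b=\Pi$. By Lemma 5, all the matrices $W\Pi_xW^*$ are then nonnegative multiples of $\Pi_{k_1P}$.

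Consequently the continuous function
$$\zeta(W)=\phi(WCW^*)-\int\phi(W\Pi_xW^*)f(x)\,dx$$
vanishes wherever $\eta$ does. By compactness, for every $\epsilon>0$ there is $c_\epsilon$ with $|\zeta|\le\epsilon+c_\epsilon\eta$ on $\mathcal W$. So (8) gives $\mathbf E'[\zeta(W_t)]\to0$. By homogeneity and (6), this is the claim. ∎

### B. The backward ensemble

These two proofs use only irreducibility and (4), which are preserved by the exchange $(\Gamma,L,B,C)\leftrightarrow(\Gamma^*,L^*,C,B)$. The exchange keeps $G$ and replaces $\mathcal S$ by $\mathcal S^*$. Reversing the independent factors in the Euler approximation of (2) shows that $V_t^*$ has the law of the exchanged propagator at time $t$.

Hence there is a smooth $h\ge0$ for which Propositions 8 and 9 hold with $V_t^*$, $B$, $\mathcal S^*$ and $O'=\{h>0\}$ in place of $V_t$, $C$, $\mathcal S$ and $O$. It follows that
$$\alpha\in\Theta\iff F_\alpha\text{ has a zero in }O\times O'. \tag{9}$$
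For the forward implication, take $(x,z)\in O\times O'$ and use $\mathcal SO\subset O$. Conversely, given any $x,z$, a zero in $O\times O'$ can be written as $(g_1x,g_2^*z)$ with $g_1,g_2\in\mathcal S$. Then $F_\alpha(g_2g_1x,z)=0$ by Lemma 5.

## V. MAIN RESULT: THE CRITICAL MOMENT

### A. The threshold

By the *long-record limit* we mean $\tau\to\infty$ and $t-\tau\to\infty$.

**Theorem 10.** *Let the model be finite-dimensional and irreducible, let $\rho_S$ be invertible, and define $p_*$ by (5). For either sign and $2\le p<\infty$, the following hold.*

1. *If $p<p_*$, then for every $X$,*
$$\sup_{0\le\tau\le t}\mathbb P\big[|\mathbb Q_t^\pm(X_\tau)|^p\big]<\infty .$$
2. *If $p\ge p_*$, then $\mathbb P[\|J^\pm_{\tau|t}\|^p]\to\infty$ in the long-record limit. The supremum in 1) is infinite for every self-adjoint $X$ outside a proper real subspace of the self-adjoint matrices.*
3. *If $\rho_S=\bar\rho$, then $J_{\tau|t}$ converges in law, in the long-record limit, to a random matrix $J_\infty$. If also $p_*<\infty$, there is $c>0$ such that, as $R\to\infty$,*
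$$cR^{-p_*}\le\Pr\big(\|J_\infty^\pm\|>R\big)\le R^{-p_*+o(1)} .$$

*Proof.* By (3), it is enough to prove the moment and tail statements for $\|J\|$ in the conjugated coordinates. Choose $\kappa\ge1$ with $\kappa^{-1}C\le C_S\le\kappa C$, and put $\bar\sigma=V_\tau CV_\tau^*$. Then
$$\kappa^{-1}\bar\sigma\le\sigma\le\kappa\bar\sigma. \tag{10}$$

*Step 1: an overlap integral.* We claim that for $2\le p<p_*$,
$$I(p):=\iint F(x,z)^{2-p}f(x)h(z)\,dx\,dz<\infty .$$
Let $\alpha\notin\Theta$, and let $\mathcal Z_\alpha$ be the zero set of $F_\alpha$ in $\mathcal F\times\mathcal F$. By (9) and Proposition 8, $f(x)h(z)$ vanishes to infinite order on $\mathcal Z_\alpha$. Taylor's theorem and compactness bound it by a constant times any prescribed power of the distance to $\mathcal Z_\alpha$.

A positive power of $F_\alpha$ is real analytic. The Łojasiewicz inequality [28, §6] therefore bounds this distance by a constant times a positive power of $F_\alpha$. Thus $fh\le c_nF_\alpha^n$ for every $n$ and every $\alpha\notin\Theta$. It follows that
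$$fh\prod_{\alpha\notin\Theta}F_\alpha^{-(p-2)\ell_\alpha}$$
is bounded. For $\alpha\in\Theta$ we have $(p-2)\ell_\alpha<q_\alpha$, so the product of the remaining factors is integrable by Lemma 6. This proves the claim.

*Step 2: the uniform bound.* Put
$$\Psi(\sigma,E)=(\operatorname{Tr}\sigma\operatorname{Tr}E)^{p/2}(\operatorname{Tr}\sigma E)^{1-p/2}.$$
By Proposition 1, (3) and (10),
$$\mathbb P[\|J_{\tau|t}\|^p]\le\mathbf E[\Psi(\sigma,E)]\le\kappa^{p-1}\mathbf E[\Psi(\bar\sigma,E)].$$
The function $(a,b)\mapsto a^{p/2}b^{1-p/2}$ is convex and homogeneous, and its two arguments in $\Psi$ are bilinear in $(\sigma,E)$. Inserting $C=\int\Pi_xf\,dx$ and $B=\int\Pi_zh\,dz$ therefore gives
$$\Psi(\bar\sigma,E)\le\iint\Psi\big(V_\tau\Pi_xV_\tau^*,\,V_{t,\tau}^*\Pi_zV_{t,\tau}\big)f(x)h(z)\,dx\,dz .$$
The two propagators are independent, and $\Psi$ is homogeneous in each argument. By (6), its backward version and Lemma 5,
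$$\mathbf E[\Psi(\bar\sigma,E)]\le\iint\Psi(\Pi_x,\Pi_z)fh\,dx\,dz=r^{1+p/2}I(p).$$
With Step 1 this proves 1).

*Step 3: the limit law.* Let $\rho_S=\bar\rho$. Let $\nu_\tau$ be the law of $\bar\sigma/\operatorname{Tr}\bar\sigma$ under Wiener measure weighted by $\operatorname{Tr}\bar\sigma$. Define $\mu_{t-\tau}$ from $E$ in the same way. These finite measures converge weakly, by Proposition 9 and its backward version.

The physical law of the two normalized matrices is $\nu_\tau\otimes\mu_{t-\tau}$ weighted by the trace of their product. It therefore converges to the law of $(\Pi_x/r,\Pi_z/r)$ under the probability measure
$$rF(x,z)^2f(x)h(z)\,dx\,dz. \tag{11}$$
This measure gives no mass to $\{F=0\}$. By the continuous mapping theorem, $J_{\tau|t}$ converges in law to
$$J_\infty=\frac{\Pi_x\Pi_z}{\operatorname{Tr}\Pi_x\Pi_z},\qquad\text{with}\quad \|J_\infty\|=\frac1{\sqrt r\,F(x,z)} .$$
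The $p$th moment of $\|J_\infty\|$ is $r^{1-p/2}I(p)$. Step 1 and Markov's inequality give the upper tail bound.

For the lower bound, let $\alpha$ attain the minimum in (5). By (9), some zero of $F_\alpha$ has a neighbourhood on which $fh$ is bounded below by a positive constant. Lemma 6 and (11) give, for small $\epsilon$,
$$\Pr(F\le c_2\epsilon)\ge c\,\epsilon^{2+q_\alpha/\ell_\alpha}=c\,\epsilon^{p_*}.$$
This proves 3). In particular, the moments of $\|J_\infty\|$ of order $p\ge p_*$ are infinite.

*Step 4: divergence for every invertible initial state.* For positive semidefinite $Z,E$ with $\operatorname{Tr}ZE>0$, define
$$j(Z,E)=\min\Big\{\frac{\|Z'E\|}{\operatorname{Tr}Z'E}:\ \kappa^{-1}Z\le Z'\le\kappa Z\Big\},$$
and put $j=0$ otherwise. This function is invariant under scaling of either argument, and it is lower semicontinuous by compactness.

If $\kappa^{-1}\Pi_x\le Z'\le\kappa\Pi_x$, then $Z'$ has the same range as $\Pi_x$, and $Z'^2\ge\kappa^{-2}\Pi_x$. Hence $j(\Pi_x,\Pi_z)\ge\kappa^{-2}\|J_\infty\|$. By (10),
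$$\mathbb P[\|J_{\tau|t}\|^p]\ge\kappa^{-1}\mathbf E\big[\operatorname{Tr}(\bar\sigma E)\,j(\bar\sigma,E)^p\big].$$
For $p\ge p_*$ the right side tends to infinity, by Step 3 and the portmanteau theorem.

Finally, the self-adjoint $X$ for which the supremum in 1) is finite form a real subspace. It is proper, since otherwise the $p$th moment of $\|J^\pm\|$ would be bounded. ∎

The theorem also shows that $p_*$ does not depend on the choices made in Section III.

### B. Generic models

**Corollary 11.** *For each $d\ge2$, there is an open dense set of pairs $(H,L)$ that are irreducible and have $p_*=4$. For these pairs and every nonscalar self-adjoint $X$, the stationary limit satisfies*
$$\Pr\big(|\operatorname{Tr}J_\infty^\pm X|>R\big)\sim c_XR^{-4},$$
*with the same constant $c_X>0$ for both signs.*

*Proof.* Let $l_1,\dots,l_d$ be the eigenvalues of $L$. Require the differences $l_i-l_j$, $i\ne j$, to have distinct real parts and nonzero imaginary parts. Require also that all off-diagonal entries of $D$ in an eigenbasis of $L$ be nonzero. These conditions are open and imply irreducibility. They are dense, because for fixed $L$ each such entry is a nonconstant affine function of $H$.

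We use the method of Jurdjevic and Kupka [29]. The set
$$\mathfrak w=\{Z:\ e^{tZ}\in\overline{\mathcal S}\text{ for all }t\ge0\}$$
is a closed convex cone. It contains $D_0$ and is invariant under conjugation by $e^{uL}$, $u\in\mathbb R$.

Given $Z\in\mathfrak w$, choose a nonzero off-diagonal entry $Z_{ij}$ with $|\operatorname{Re}(l_i-l_j)|$ maximal. As $u\operatorname{Re}(l_i-l_j)\to+\infty$, the matrices
$$e^{-u\operatorname{Re}(l_i-l_j)}e^{uL}Ze^{-uL}$$
accumulate at every $e^{\mathrm i\theta}Z_{ij}\mathsf e_{ij}$, where $\mathsf e_{ij}$ is a matrix unit. So $\mathbb C\mathsf e_{ij}\subset\mathfrak w$, and we may delete this entry from $Z$ and repeat. Starting from $D_0$, we obtain all off-diagonal matrix units.

By Lemma 7, $\mathcal S=G=SL_d(\mathbb C)$. Here every $q_\alpha$ is $2$ and $\lambda$ is the first fundamental weight. Thus $p_*=4$ and $r=1$, and $f,h>0$ everywhere.

Take $T=1$, and write $\Pi_x=\psi\psi^*$ and $\Pi_z=\varphi\varphi^*$ with uniform phases. By (11), the unit vectors $(\psi,\varphi)$ have density $|\varphi^*\psi|^2m(\psi,\varphi)$, with $m$ continuous and positive. Write
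$$\varphi=\bar w\psi+\sqrt{1-|w|^2}\,e,$$
where $e\perp\psi$ is a unit vector. Under the uniform measure, $w$ is independent of $(\psi,e)$ and has density proportional to $(1-|w|^2)^{d-2}$ on the unit disc. Moreover,
$$\operatorname{Tr}J_\infty X=\psi^*X\psi+\sqrt{1-|w|^2}\,\frac{e^*X\psi}{w}.$$

Substitute $w=v/R$. For large $R$, the event that the real part exceeds $R$ in modulus forces $|v|\le2\|X\|$. By dominated convergence, $R^4$ times its probability tends to a positive constant times
$$\int m(\psi,e)\,|e^*X\psi|^4,$$
the integral being over orthonormal pairs. Rotating $v$ gives the same limit for the imaginary part. The integral vanishes only for scalar $X$. ∎

The power counting in this last step is that of randomly selected weak values [8], [9]. Other models have quite different exponents.

### C. The possible exponents

**Corollary 12.** *For irreducible models in dimension $d$, the exponent $p_*$ takes finitely many values, the least of which is $2+1/(d-1)$. Over all dimensions, its finite values are exactly the rational numbers greater than $2$.*

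*Proof.* In (5) we have integers $1\le q_\alpha\le4d^2$ and $1\le\ell_\alpha\le d-1$. This gives finiteness, rationality and the lower bound. It remains to construct models.

Take a nontrivial irreducible complex representation of $\mathfrak{so}(n,1)$, $n\ge2$. Let $D_1$ and $L_1$ be the images of
$$\sum_{j=1}^{n-1}(\mathsf e_{j+1,j}-\mathsf e_{j,j+1})\qquad\text{and}\qquad\mathsf e_{01}+\mathsf e_{10}.$$
The first coordinate vector of $\mathbb R^n$ is cyclic for this rotation generator. So iterated brackets span all boosts, and the two elements generate $\mathfrak{so}(n,1)$. The group $e^{\mathbb RD_1}$ is relatively compact.

To obtain a physical model, put $\Gamma_1=D_1+\frac12L_1^2$. The map $Z\mapsto\Gamma_1^*Z+Z\Gamma_1+L_1^*ZL_1$ generates a positive semigroup. By the Perron–Frobenius theorem [30], it has an eigenvector $Z\ge0$ with a real eigenvalue $c$. Lemma 2 shows that $Z>0$. Set
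$$L=Z^{1/2}L_1Z^{-1/2},\qquad\Gamma=Z^{1/2}(\Gamma_1-c/2)Z^{-1/2}.$$
Then $\Gamma+\Gamma^*+L^*L=0$, so $H=\mathrm i(\Gamma+\frac12L^*L)$ is self-adjoint. For this model $(D_0,L_0)$ is conjugate to $(D_1,L_1)$. By Lemma 7, its single simple root $\alpha$ is steerable, and $q_\alpha=n-1$.

The representation on harmonic polynomials of degree $k\ge1$ has $\lambda=k\alpha$, so $\ell_\alpha=2k$ and
$$p_*=2+\frac{n-1}{2k}.$$
These numbers exhaust the rationals greater than $2$. For $n=2$, the $d$-dimensional irreducible representation of $\mathfrak{so}(2,1)\cong\mathfrak{sl}_2(\mathbb R)$ has $\ell_\alpha=d-1$. It attains the lower bound. ∎

### D. Resonance fluorescence

For $d=2$, the algebra $\mathfrak g$ is conjugate to $\mathfrak{su}(2)$, $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{sl}_2(\mathbb C)$. Hence $p_*\in\{3,4,\infty\}$. All three values occur for an atom with Rabi frequency $\Omega>0$, decay rate $\gamma>0$ and local oscillator phase $\theta$:
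$$H=\frac\Omega2\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad L=\sqrt\gamma\,e^{\mathrm i\theta}\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

**Corollary 13.** *This model is irreducible, and*
$$p_*=\begin{cases}3,&\cos\theta=0,\\4,&\cos\theta\ne0\text{ and }\Omega>\gamma/2,\\\infty,&\cos\theta\ne0\text{ and }\Omega\le\gamma/2.\end{cases}$$

*Proof.* The only invariant line of $L$ is not invariant under $\Gamma$, so the model is irreducible. A computation gives
$$\det(D_0+uL)=\frac{\Omega^2}4-\frac{\gamma^2}{16}+\frac{\mathrm iu\sqrt\gamma\,\Omega}2e^{\mathrm i\theta}. \tag{12}$$
A traceless $2\times2$ matrix with positive determinant generates a compact group.

If $\cos\theta=0$, conjugation by $\operatorname{diag}(1,\mathrm i)$ makes both generators real, so $\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$. Since (12) is positive for some $u$, Lemma 7 gives $p_*=3$.

If $\cos\theta\ne0$, then (12) takes nonreal values, so $\mathfrak g=\mathfrak{sl}_2(\mathbb C)$. For $\Omega>\gamma/2$ it is positive at $u=0$, and $p_*=4$.

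For $\Omega\le\gamma/2$, use the coordinate $w=e^{-\mathrm i\theta}\psi_2/\psi_1$ on $\mathcal F=\mathbb{CP}^1$. The flow of $D_0+uL$ is
$$\dot w=u\sqrt\gamma+\frac\gamma2w+\frac{\mathrm i\Omega}2\big(e^{\mathrm i\theta}w^2-e^{-\mathrm i\theta}\big).$$
On the line $\operatorname{Im}w=\cos\theta$,
$$\frac{\operatorname{Im}\dot w}{\cos\theta}=\frac\gamma2-\Omega+\frac\Omega2(\operatorname{Re}w-\sin\theta)^2\ge0 .$$
So $\mathcal S$ preserves the closed disc $\{\operatorname{Im}w/\cos\theta\ge1\}\cup\{\infty\}$. On $\mathbb{CP}^1$, steerability is the same as transitivity of $\mathcal S$. Hence $\Theta=\emptyset$ and $p_*=\infty$. ∎

## VI. CONCLUSIONS

For irreducible finite-dimensional systems with invertible initial state, the mean square bound on the smoother of [1] always improves to a higher moment, and (5) gives the exact threshold for both the symmetric and the skew part. The threshold depends on the couplings only through the representation of the generated Lie algebra and its steerable roots. For a generic model, the squared stationary estimate of every nonscalar observable has infinite variance, which matters when mean squares are evaluated by simulation.

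We have not treated inefficient detection, reducible models or singular initial states. Outside the generic case, the $R^{o(1)}$ factor in the tail also remains to be determined.
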